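# The Critical Distortion of Universal Weak Variable-Length Source Coding on Countably Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a family of finite-entropy memoryless sources *uniformly universal* if it can be coded so that the worst-case Hamming distortion and the worst-case redundancy over the entropy both vanish. Silva and Piantanida state that an envelope family has this property only if its envelope $f$ is summable, as in lossless coding. We show that this converse is false and find the true limit. An envelope family is uniformly universal if and only if $f\in\ell_p$ for every $p>1$. More generally, its minimax redundancy is infinite below the critical distortion $1-1/p_f$, where $p_f=\inf\{p\ge1:f\in\ell_p\}$, and asymptotically at most zero above it. For the Zipf envelope $c/x$, the redundancy vanishes at the distortion threshold $(\ln\ln n-\ln\ln\ln n+\ln c-1+o(1))/\ln n$. For an arbitrary family, we show that the critical distortion is the larger of a single-letter covering threshold and the threshold for coding within a constant factor of the entropy. Finally, we construct two uniformly universal families whose union has infinite redundancy at every distortion below one.

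**Index Terms.** Universal source coding, countably infinite alphabets, weak source coding, envelope distributions, Lorentz spaces, covering numbers.

## I. Introduction

Universal source coding, as formalized by Davisson [2], asks for one code that approaches the entropy of every source in a family. On a countably infinite alphabet, no lossless code does this for all finite-entropy memoryless sources [3], [4]. Much attention has therefore gone to the family $\Lambda_f$ of distributions dominated by an envelope $f$. Boucheron *et al.* [5] proved that its lossless minimax redundancy per letter vanishes if $f$ is summable, and is infinite otherwise. Rates for summable envelopes were obtained in [5]–[8]. Hosseini and Santhanam [9] characterized strong lossless universality for arbitrary memoryless families.

Following Han [10], Silva and Piantanida [1] allowed a Hamming distortion that vanishes with the block-length. If it need only vanish source by source, they showed that all finite-entropy memoryless sources can be coded universally. If it must vanish uniformly, they concluded that no new envelope family becomes accessible. Specifically, the last assertion of [1, Th. 5(ii)] is that, for non-summable $f$, every code with worst-case distortion below one has infinite worst-case redundancy.

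That assertion is incorrect. Take $f(x)=1/x$ and block-length two. Send the first letter with the code of Elias [11], which uses at most $2\log x+1$ bits, and drop the second letter. The distortion is at most $1/2$. Since $\mu(x)\le1/x$, the rate is at most
$$\mathbb E\log X+\tfrac12\le H(\mu)+\tfrac12\qquad\text{for every }\mu\in\Lambda_f .$$

The argument in [1] concerns the overhead above the entropy of the *quantized* block. It passes to $H(\mu)$ by taking an infinite supremum to be attained at one source. However, the overhead can be unbounded and still grow more slowly than the entropy that quantization removes. This reopens the question of which families can be coded with uniformly small distortion.

### A. Contributions

Theorem 1 relates finite redundancy at distortion $d$ and block-length $n$ to membership of $f$ in a Lorentz space. The distortion fixes the first exponent of the space, and the block-length fixes the second. For codes with a bounded number of errors per block, the criterion is exact. As a consequence, Corollary 1 gives the critical distortion of every envelope family.

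Theorem 2 bounds from both sides the speed at which the distortion can vanish for non-summable envelopes with $p_f=1$. The bounds agree to first order when this distortion is of larger order than $1/\log n$. Theorem 3 gives the trade-off for the Zipf envelope to within $o(1)$ bits per letter.

Theorem 4 treats arbitrary families of finite-entropy memoryless sources. It characterizes the critical distortion and shows that the redundancy falls from $+\infty$ to at most $O(\log n/n)$ across it. Proposition 1 shows that uniform universality, unlike its lossless counterpart, is not preserved by finite unions.

The closest earlier ideas are the following. Elias [11] coded all monotone distributions with an overhead that is small relative to their entropy. For a known source, Koga and Yamamoto [12] and Kostina *et al.* [13] showed that giving up with probability $\epsilon$ saves a fraction $\epsilon$ of the rate. Our codes set the second effect against the first. Universal lossy coding relative to the rate-distortion function [14], [15] uses a more demanding benchmark than the one considered here and in [1].

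### B. Organization of the Paper

Section II gives the definitions. Sections III and IV concern envelope families, and Section V concerns arbitrary families. Section VI concludes. The proofs are in Section VII, with two supporting lemmas in the Appendix.

### C. Basic Notation

Let $\mathcal X=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. The function $\log$ has base two, $a^+=\max\{a,0\}$, and $\log^+a=(\log a)^+$. We write $\eta(d)$ for the binary entropy of $\min\{d,1/2\}$, and $U_A$ for the uniform distribution on $A$. An erased letter is denoted by $*$, and the decoder fills it in arbitrarily.

## II. Preliminaries

A *code* of length $n$ consists of a prefix-free set of binary words, a decoder that maps each word into $\mathcal X^n$, and an encoder that maps $X^n$ to a word $W$ of length $L$. The encoder may use private randomness. If it does not, the code is *deterministic*, as in [1]. All our converses allow random encoders. Among our theorems, only Theorem 1(ii) uses one.

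For $X^n\sim\mu^n$, let $r(\mu)=\mathbb EL/n$, and let $D(\mu)$ be the expected fraction of wrongly decoded letters. Throughout, $\Lambda$ is a non-empty family of finite-entropy distributions on $\mathcal X$.

**Definition 1.** The *minimax redundancy at distortion* $d$ is
$$\rho_n(\Lambda,d)=\inf\ \sup_{\mu\in\Lambda}\big(r(\mu)-H(\mu)\big),$$
where the infimum is over codes of length $n$ with $\sup_\Lambda D(\mu)\le d$. The *critical distortion* is
$$d_c(\Lambda)=\inf\{d\in[0,1]:\rho_n(\Lambda,d)<\infty\text{ for some }n\}.$$

**Definition 2.** The family $\Lambda$ is *uniformly universal* if there are deterministic codes, one for each $n$, with
$$\lim_n\sup_\Lambda D(\mu)=0,\qquad \limsup_n\sup_\Lambda\big(r(\mu)-H(\mu)\big)\le0 .$$

Padding the codewords turns the second condition into convergence to zero. This is therefore the criterion of [1, Sec. V].

For $f:\mathcal X\to[0,1]$, let $\Lambda_f$ be the set of finite-entropy distributions with $\mu(x)\le f(x)$ for all $x$. Put
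$$p_f=\inf\Big\{p\ge1:\sum_xf(x)^p<\infty\Big\}\in[1,\infty].$$
A non-increasing $f$ belongs to the *Lorentz space* $\ell_{p,q}$ if
$$\sum_{j\ge0}\big(2^{j/p}f(2^j)\big)^q<\infty .$$
These spaces increase with $q$. By Cauchy condensation, $\ell_{p,p}=\ell_p$, and $\ell_{p'}\subset\ell_{p,q}\subset\ell_{p''}$ whenever $p'<p<p''$.

Our converses use the following consequence of the inequalities of Kraft and Fano. Suppose that $X^n$ has any law on $A^n$, with $A$ finite, and that the expected fraction of errors is at most $d$. Then
$$\mathbb EL\ge H(W)\ge H(X^n)-nd\log|A|-n\eta(d).\tag{1}$$

## III. The Critical Distortion of Envelope Families

**Theorem 1 (Finite block-length).** *Let $f$ be non-increasing and non-summable. Let $n\ge1$, $0<d<1$ and $p=1/(1-d)$.*

- *(i) If $\rho_n(\Lambda_f,d)<\infty$, then $f\in\ell_{p,np}$.*
- *(ii) If $f\in\ell_{p,q}$ for some $q<np$, then $\rho_n(\Lambda_f,d)<\infty$.*
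- *(iii) Suppose that $nd$ is an integer. There is a deterministic code of length $n$ with at most $nd$ errors on every block and finite worst-case redundancy if and only if $f\in\ell_{p,n}$.*

See Section VII-A for the proof.

**Corollary 1 (Critical distortion).** *For every envelope with $\Lambda_f\ne\emptyset$,*
$$d_c(\Lambda_f)=1-\frac1{p_f}.$$
*Moreover, $\Lambda_f$ is uniformly universal if and only if $f\in\ell_p$ for every $p>1$.*

*Proof.* The summable case follows from [5]. For non-increasing, non-summable $f$, the formula follows from Theorem 1(i)–(ii) and the inclusions in Section II. A non-summable $f$ that tends to zero reduces to this case by deleting its zeros and sorting. If $f$ does not tend to zero, then $p_f=\infty$, and $\Lambda_f$ contains a copy of the family of a constant envelope, so $d_c=1$. The last claim follows from Theorem 4 below. ∎

Comments on these results:

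1. The envelope $x^{-\alpha}$, with $0<\alpha\le1$, has critical distortion $1-\alpha$. So every value in $[0,1]$ occurs, whereas [1, Th. 5] would allow only $0$ and $1$.

2. At the critical distortion itself, the block-length matters. Let $f(x)=x^{-1/p}(\log2x)^{-\beta}$ with $p>1$ and $\beta\ge0$. Then $\rho_n(\Lambda_f,1-1/p)$ is finite exactly when $np\beta>1$.

3. The negative conclusion of [1] does hold for its two-stage codes, which quantize letter by letter and then code losslessly. Such a code is wrong on a fixed set of letters. If its worst-case distortion is below one, that set has $f$-mass at most one. For non-summable $f$, the code is then lossless on a non-summable envelope family, so its redundancy is infinite.

## IV. Rate of Convergence of the Distortion

For non-increasing $f$, define
$$G_\lambda(k)=\sum_{x\le k}\min\{f(x),1/\lambda\},\qquad \delta_n=\sup_{k\ge n}\frac{\log(1+G_n(k))}{\log k}\quad(n\ge2).$$

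**Theorem 2 (Optimal distortion).** *Let $f$ be non-increasing and non-summable, with $p_f=1$. Then $\delta_n\to0$, and the following hold for every $\epsilon>0$.*

- *(i) There are deterministic codes whose fraction of errors on every block is at most $(1+\epsilon)\delta_n+O(1/\log n)$, and which satisfy*
$$L(x^n)\le\log\frac1{\mu^n(x^n)}+O(\sqrt n\log n)$$
*uniformly in $x^n\in\mathcal X^n$ and $\mu\in\Lambda_f$.*
- *(ii) Every sequence of codes whose worst-case redundancy is bounded above has worst-case distortion at least $(1-\epsilon)\delta_n-O(1/\log n)$.*

See Section VII-C for the proof.

The optimal distortion is thus $(1+o(1))\delta_n$ whenever $\delta_n\log n\to\infty$. The table gives two examples. Both follow by bounding $G_n(k)$ above by $\sum_{x\le k}f(x)$, and by taking $k\approx n^{1+\epsilon}$ for the lower bound.

| Envelope, up to constant factors | Optimal distortion |
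|---|---|
| $(\log x)^\beta/x$, with $\beta>-1$ | $\sim(1+\beta)\ln\ln n/\ln n$ |
| $2^{(\log x)^\gamma}/x$, with $0<\gamma<1$ | $\sim(\log n)^{\gamma-1}$ |

For the Zipf envelope, the trade-off has a closed form.

**Theorem 3 (Zipf envelope).** *Let $f(x)=\min\{1,c/x\}$ with $c>0$. If $d_n\to0$ and $nd_n\to\infty$, then*
$$\rho_n(\Lambda_f,d_n)^+=\log^+\frac{c}{e\,d_n\,n^{d_n}}+o(1).$$
*The upper bound is attained by deterministic codes with at most $nd_n$ errors on every block.*

See Section VII-D for the proof.

In particular, take
$$d_n=\frac{\ln\ln n-\ln\ln\ln n+s}{\ln n}.$$
Then $\rho_n^+$ converges to $(\ln c-1-s)^+\log e$, which is zero exactly when $s\ge\ln c-1$. For $c=1$, the family contains all non-increasing distributions of finite entropy, whose lossless minimax redundancy is infinite [9].

## V. Arbitrary Families

We use the cutoff of [13], applied to a mismatched coding distribution.

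**Definition 3.** A distribution $Q$ on $\mathcal X$ *serves $\mu$ at $(h,d)$* if there is a measure $\nu$ with
$$0\le\nu\le\mu,\qquad\nu(\mathcal X)\ge1-d,\qquad\sum_x\nu(x)\log\frac1{Q(x)}\le h .$$
For integers $h\ge1$, let $N(h,d)$ be the least size of a list of distributions such that every $\mu\in\Lambda$ with $H(\mu)\le h$ is served at $(h,d)$ by a member of the list. Put
$$d_{\rm cov}(\Lambda)=\inf\Big\{d\in[0,1]:\limsup_{h\to\infty}\frac{\log N(h,d)}h<\infty\Big\}.$$

**Definition 4.** Let $d_{\rm rat}(\Lambda)$ be the infimum of $\sup_\Lambda D(\mu)$ over all codes, of any length, for which $r(\mu)/(1+H(\mu))$ is bounded on $\Lambda$.

**Theorem 4 (Zero–infinity law).** *For every non-empty family $\Lambda$ of finite-entropy distributions,*
$$d_c(\Lambda)=\max\{d_{\rm cov}(\Lambda),d_{\rm rat}(\Lambda)\}.$$
*For each fixed $d\in(d_c,1]$ and all large $n$, there is a deterministic code with worst-case distortion at most $d$ and worst-case redundancy at most $O(\log n/n)$. In particular, $\Lambda$ is uniformly universal if and only if $d_c(\Lambda)=0$.*

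See Section VII-E for the proof.

If some lossless code has bounded ratio on $\Lambda$, which is universality in the sense of Elias [11], then $d_c=d_{\rm cov}$. This applies to $\Lambda_f$ whenever $p_f<\infty$: code with $Q\propto f^p$ for some $p>p_f$. By Corollary 1, the covering term therefore cannot be omitted. The next example shows that the ratio term cannot be omitted either.

**Proposition 1 (Unions).** *For $j\ge1$, let $A_j=[2^{2^j}]$. Define*
$$\Lambda'=\{U_{A_j}:j\ge1\},\qquad \Lambda''=\Big\{\big(1-\tfrac1j\big)U_{\{1\}}+\tfrac1jU_S:\ j\ge1,\ S\subset A_j,\ |S|=2^j\Big\}.$$
*Both families are uniformly universal. Their union has $d_{\rm cov}=0$ and $d_c=d_{\rm rat}=1$.*

See Section VII-F for the proof.

## VI. Summary and Concluding Remarks

A uniformly vanishing distortion enlarges the set of codable envelopes from $\ell_1$ to exactly $\bigcap_{p>1}\ell_p$. Beyond this set, a fraction $1-1/p_f$ of the letters must be lost. For general families, the rare blocks of a low-entropy source may be the typical blocks of a high-entropy source. This is the obstruction behind Proposition 1.

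Three points are not settled here. Under average distortion, Theorem 1 does not decide envelopes that lie in $\ell_{p,np}$ but in no $\ell_{p,q}$ with $q<np$. Theorem 2 does not determine the order of the distortion when $\delta_n=O(1/\log n)$. We also give no single-letter expression for $d_{\rm rat}$ in general.

## VII. Proofs of the Main Results

### A. Theorem 1

#### 1) Preliminaries

The basic code erases the largest letters of each block.

**Lemma 1.** *Let $0<t<n$. Let $g:\mathcal X\to(0,1]$ be non-increasing and belong to $\ell_{n/(n-t),\,n}$. There are a code and a constant $C$ such that, on every input $x^n$, the expected number of errors is at most $t$ and*
$$\mathbb EL\le C+\sum_{i=1}^n\log\frac1{g(x_i)} .$$
*If $t$ is an integer, the code is deterministic.*

*Proof.* Put $\tau=t/n$ and
$$S_j=\sum_{x\le2^j}g(x),\qquad a_j=2^{j(1-\tau)}g(2^j),\qquad b_j=2^{-j\tau}S_j .$$
Monotonicity gives $S_j\le\sum_{i=0}^j2^ig(2^i)$, and hence $b_j\le\sum_{i=0}^j2^{-(j-i)\tau}a_i$. By hypothesis $\sum_ja_j^n<\infty$. Young's convolution inequality then gives $B:=\sum_jb_j^n<\infty$.

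Let $K$ be the $\lceil t\rceil$-th largest letter of $x^n$, counted with multiplicity, and let $j=\lceil\log K\rceil$. Draw $M\in\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$, and erase the $M$ largest letters. The erased letters are at least $K$, and the others are at most $K$.

Use the Shannon code of the following distribution. The index $j$ has probability $b_j^n/B$. The erasure pattern is uniform. The retained letters are independent, with law $g/S_j$ on $[2^j]$. Then
$$L\le\log\frac B{b_j^n}+n+(n-M)\log S_j+\sum_{\text{retained }i}\log\frac1{g(x_i)}+1 .$$
Each erased letter satisfies $g(x_i)\le g(K)\le S_j/K\le2^{1-j}S_j$. Since $n\log(S_j/b_j)=tj$, it follows that
$$L\le\sum_{i=1}^n\log\frac1{g(x_i)}+(t-M)j+\log B+2n+1 .$$
The term $(t-M)j$ has mean zero. ∎

#### 2) Achievability

For (iii), apply Lemma 1 with $g=f$ and $t=nd$, and use $\mu\le f$.

For (ii), choose $t\in(0,nd)$ so small that $p(n-t)\ge q$. Put
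$$\alpha=\frac{n(1-d)}{n-t}\in(0,1),\qquad g=f^{1/\alpha}.$$
Lemma 1 applies to $g$, because
$$\sum_j\big(2^{j(n-t)/n}g(2^j)\big)^n=\sum_j\big(2^{j/p}f(2^j)\big)^{p(n-t)}<\infty .$$
With probability $\alpha$, send a flag bit followed by the codeword of Lemma 1. Otherwise send only the opposite flag. The expected number of correct letters is at least $\alpha(n-t)=n(1-d)$. On input $x^n$, the expected length is at most $1+\alpha C+\sum_i\log(1/f(x_i))$. Since $\mu\le f$, the worst-case redundancy is finite.

#### 3) Converse

Fix a code with worst-case distortion at most $d$ and worst-case redundancy $\rho<\infty$. For $j\ge1$, put
$$I_j=\{2^{j-1}+1,\dots,2^j\},\qquad s_j=\max\{j,\lceil1/f(2^j)\rceil\}.$$
Let $\mathcal W_j$ be the set of codewords whose reproduction contains a letter of $I_j$, and let $\kappa_j=\sum_{w\in\mathcal W_j}2^{-|w|}$. A codeword belongs to at most $n$ of these sets. Kraft's inequality therefore gives
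$$\kappa_j\le1,\qquad\sum_j\kappa_j\le n.\tag{2}$$

Suppose that $2^{j-1}\ge\max\{2n,s_j\}$. Choose a uniformly random subset $S\subset I_j$ of size $s_j$, and draw $X^n$ from $U_S^n$. Each $U_S$ belongs to $\Lambda_f$, so
$$\mathbb EL\le n(\log s_j+\rho).\tag{3}$$

Given $X^{i-1}$, the letter $X_i$ is new with probability at least $1-n/s_j$. In that case, by symmetry, it is uniform on the unseen letters of $I_j$, of which there are at least $2^{j-2}$. Since $s_j\ge j$,
$$H(X_i|X^{i-1})\ge(1-n/s_j)(j-2)\ge j-2-n .$$
Now (1) gives
$$H(W)\ge n(1-d)j-n(n+3).\tag{4}$$

If $W\notin\mathcal W_j$, every letter is decoded wrongly. Hence $\pi:=\mathbb P(W\in\mathcal W_j)\ge1-d$. The log-sum inequality, applied on $\mathcal W_j$ and on its complement, gives
$$\mathbb EL-H(W)\ge\pi\log\frac\pi{\kappa_j}+(1-\pi)\log(1-\pi)\ge\pi\log\frac1{\kappa_j}-1.\tag{5}$$
Combining (3)–(5) with $\pi\ge1/p$, we obtain
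$$\kappa_j\ge c_0\big(2^{j/p}/s_j\big)^{np},$$
where $c_0>0$ does not depend on $j$.

For the remaining large $j$ we have $s_j>2^{j-1}$, so $2^{j/p}/s_j\le2^{1-jd}$. Together with (2), this proves
$$\sum_j\big(2^{j/p}/s_j\big)^{np}<\infty .$$
In particular, $s_j>j$ for all large $j$. For those $j$ we have $s_j=\lceil1/f(2^j)\rceil$, and hence $f(2^j)\le2/s_j$. Thus $f\in\ell_{p,np}$, which proves (i).

If the code makes at most $nd<n$ errors on every block, then $\pi=1$ in (5). The same argument then gives the exponent $n$ in place of $np$. This completes (iii). ∎

### B. Two Bounds for Envelope Families

In this subsection, $f$ is non-increasing and non-summable.

**Lemma 2.** *Suppose that $f\in\ell_2$. Let $2\le m<n$ be integers and let $0<\theta\le1$. Put*
$$\Psi=\eta(m/n)+\theta\log e+\sup_{k>\sqrt n}\Big\{\log\Big(\frac1\theta+G_{\theta n}(k)\Big)+\frac{m-2}n\log f(k)\Big\}.$$
*If $\Psi<\infty$, there is a deterministic code with at most $m$ errors on every block such that*
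$$L(x^n)\le\log\frac1{\mu^n(x^n)}+n\Psi^++O(\sqrt n\log n)$$
*for all $x^n$ and all $\mu\in\Lambda_f$. The implied constant depends only on $f$.*

*Proof.* Let $u=\lfloor\sqrt n\rfloor$. If at most $m$ letters exceed $u$, erase those letters. Otherwise erase the $m$ largest letters, breaking ties by position. For each resulting string $y$, let $z(y)$ be the supremum of $\mu^n(x^n)$ over $\mu\in\Lambda_f$ and over the inputs that produce $y$. Put $Z=\sum_yz(y)$.

Following Shtarkov [16], use the Shannon code of $z/Z$. Its length is at most $\log(1/\mu^n(x^n))+\log Z+1$. It remains to bound $Z$.

For strings of the first kind, $z(y)$ is at most the largest i.i.d. probability of $y$ on the alphabet $[u]\cup\{*\}$. Each type class contributes at most one. These strings therefore contribute at most $(n+1)^u$.

In a string of the second kind, the largest retained letter $k$ exceeds $\sqrt n$. Each erased letter has probability at most $f(k)$. Apply Lemma 4 of the Appendix to the $n-m$ retained letters, with $\lambda=\theta n$. These strings contribute at most
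$$\binom nm\sum_{k>\sqrt n}f(k)^m\,e\sqrt n\,e^{\theta n}\Big(\frac1\theta+G_{\theta n}(k)\Big)^n\le e\sqrt n\,2^{n\Psi}\sum_kf(k)^2 .$$
Adding the two contributions proves the lemma. ∎

**Lemma 3.** *Let $a>1$ and $\lambda\ge\max\{n,2a/(a-1)^2\}$. If $G_\lambda(k)\ge a$, then*
$$\rho_n(\Lambda_f,d)\ge\Big(1-\frac n\lambda\Big)\log\frac{G_\lambda(k)}a-d\log k-\eta(d)-\frac1n .$$

*Proof.* Put $g=\min\{f,1/\lambda\}$ and $t=a/G_\lambda(k)$. Form $S\subset[k]$ by including each letter independently with probability $t$. The sum $g(S)=\sum_{x\in S}g(x)$ has mean $a$ and variance at most $a/\lambda$. By Chebyshev's inequality, $\mathbb P(g(S)\ge1)\ge1/2$.

Take as prior the law of $S$ conditioned on $g(S)\ge1$. Then $\mu_S=g\mathbf 1_S/g(S)$ belongs to $\Lambda_f$, and its atoms are at most $1/\lambda$. Draw $X^n$ from $\mu_S^n$, and let $V$ be its number of distinct letters. Counting coincident pairs gives
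$$\mathbb EV\ge n-\binom n2\frac1\lambda\ge n\Big(1-\frac n\lambda\Big).$$

The posterior of $S$ is supported on the sets that contain these $V$ letters. Those sets have prior probability at most $2t^V$. The divergence of the posterior from the prior is therefore at least $V\log(1/t)-1$. Hence
$$H(X^n)-n\,\mathbb EH(\mu_S)=I(S;X^n)\ge\mathbb EV\,\log\frac1t-1 .$$
Substituting in (1) with $A=[k]$ proves the lemma. ∎

### C. Theorem 2

Monotonicity gives $xf(x)^p\le\sum_yf(y)^p<\infty$ for every $p>1$. So, for each $\epsilon>0$,
$$f(x)\le x^{-1/(1+\epsilon)}\quad\text{for all large }x.\tag{6}$$
It follows that $G_n(k)\le\sum_{x\le k}f(x)=k^{o(1)}$, and hence $\delta_n\to0$.

#### 1) Achievability

Apply Lemma 2 with $\theta=1$ and
$$m=2+\big\lceil n(1+\epsilon)(\delta_n+7/\log n)\big\rceil .$$
For large $n$ we have $m<n$. For every $k>\sqrt n$, (6) gives
$$\frac{m-2}n\log\frac1{f(k)}\ge\delta_n\log k+\frac72 .$$
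Also $\log(1+G_n(k))\le1+\delta_n\log k$. For $k\ge n$ this follows from the definition of $\delta_n$, and for $k<n$ it follows from $G_n(k)\le1$. Thus $\Psi\le2+\log e-7/2<0$, which proves (i).

#### 2) Converse

We may assume that $\epsilon\le1/4$. Consider a code with worst-case distortion $d$ and worst-case redundancy at most $\rho$, where $\rho\ge0$. Lemma 3, with $a=2$ and $\lambda=n/\epsilon$, gives
$$d\log k\ge(1-\epsilon)\log^+\frac{G_\lambda(k)}2-\rho-2 .$$
When $G_\lambda(k)<2$, this inequality is trivial. Since $G_n(k)\le G_\lambda(k)/\epsilon$, we also have
$$\log(1+G_n(k))\le\log^+\frac{G_\lambda(k)}2+\log\frac3\epsilon .$$
Combine the two inequalities, divide by $\log k$, and take the supremum over $k\ge n$. The result is
$$d\ge(1-\epsilon)\delta_n-\frac{\rho+2+\log(3/\epsilon)}{\log n}.\qquad∎$$

### D. Theorem 3

Write $d=d_n$ and $T_n=\ln\big(c/(e\,d\,n^d)\big)$. Comparison with the harmonic series gives, uniformly in $k\ge1$ and $\lambda\ge1$,
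$$G_\lambda(k)=c\,\big(\ln(k/\lambda)\big)^++O(1).\tag{7}$$

#### 1) Achievability

Fix $\theta\in(0,1]$. Put $m=\lfloor nd\rfloor$ and $d'=(m-2)/n$. Then $d'/d\to1$ and $(d-d')\ln n\to0$. By (7), there is $C=C(c,\theta)\ge1$ such that
$$1/\theta+G_{\theta n}(k)\le C+cv,\qquad v=\big(\ln(k/n)\big)^+ .$$
We bound the expression inside the supremum of Lemma 2, measured in nats.

For $k\ge n$, it is at most
$$\ln(C+cv)-d'v-d'\ln n+d'\ln c .$$
By the tangent bound $\ln y\le\ln(c/d')-1+d'y/c$, this is at most $T_n+o(1)$, uniformly in $v$.

For $\sqrt n<k<n$, it is at most $\ln C-\frac d2\ln n+o(1)$. If $d\ln n\ge2\ln C$, this is at most $o(1)$. Otherwise $T_n\ge\ln\big(c/(e\,d\,C^2)\big)$, which exceeds $\ln C$ for large $n$.

Therefore $\Psi^+\le(T_n^++\theta+o(1))\log e$. Letting $\theta$ tend to zero sufficiently slowly proves the upper bound.

#### 2) Converse

Fix $a>1$, and take
$$\lambda=n(\ln d)^2,\qquad k=\lceil\lambda e^{1/d}\rceil .$$
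By (7), $G_\lambda(k)=c/d+O(1)$, so Lemma 3 applies for large $n$. Moreover,
$$\frac n\lambda\ln G_\lambda(k)\to0,\qquad d\ln k=1+d\ln n+o(1),\qquad\eta(d)\to0 .$$
Thus $\rho_n(\Lambda_f,d)\ge(T_n-\ln a-o(1))\log e$. Let $a\downarrow1$. ∎

### E. Theorem 4

#### 1) Converse

Suppose that a code of length $n$ has $D(\mu)\le d<1$ and $r(\mu)\le H(\mu)+\rho$ on $\Lambda$, where $\rho\ge0$. Clearly $d_{\rm rat}\le d$. To prove that $d_{\rm cov}\le d$, we extract single-letter predictors from the code, as is done for lossless codes in [4].

Let $Y^n$ be $X^n$ with the wrongly decoded letters replaced by $*$. This string is determined by $W$ and the error pattern. There is therefore a distribution $P$ on $(\mathcal X\cup\{*\})^n$, not depending on $\mu$, with $P(Y^n)\ge2^{-L-n}$. We also write $P$ for its marginals and conditionals. If $H(\mu)\le h$, with $h\ge1$, then
$$\mathbb E\log\frac1{P(Y^n)}\le n(h+\rho+1).\tag{8}$$

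Fix $0<\epsilon<(1-d)/2$ and put $M=n(\rho+2)/\epsilon$. Let $\mathcal Y$ be the set of strings $y$ of length less than $n$ with $P(y)\ge2^{-Mh}$. Then $|\mathcal Y|\le n2^{Mh}$. By (8) and Markov's inequality, with probability at least $1-\epsilon$ all proper prefixes of $Y^n$ lie in $\mathcal Y$.

For each $T\subset\mathcal Y$ with $|T|\le2^{n+1}$, put
$$\varphi_T(x)=\max_{y\in T}P(x|y),$$
with $\varphi_\emptyset=0$. Since $\sum_x\varphi_T(x)\le|T|$, we can choose a distribution $Q_T\ge2^{-n-1}\varphi_T$. The list of all $Q_T$ has at most $(1+n2^{Mh})^{2^{n+1}}=2^{O(h)}$ members. We show that, for large $h$, it serves every $\mu\in\Lambda$ with $H(\mu)\le h$.

Let $s\in\mathcal X^{i-1}$ have positive probability, where $1\le i\le n$. Let $T_s$ consist of the members of $\mathcal Y$ that are obtained from $s$ by replacing some letters, possibly none, by $*$. Then $|T_s|\le2^{n-1}$. Define
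$$\nu_s(x)=\mathbb P\big(Y_i=x,\ Y^{i-1}\in\mathcal Y\ \big|\ X^{i-1}=s\big),\qquad c_s=\sum_{x\in\mathcal X}\nu_s(x)\log\frac1{\varphi_{T_s}(x)} .$$
The event $Y_i=x$ implies $X_i=x$, and $X_i$ is independent of $X^{i-1}$. Hence $\nu_s\le\mu$. On the event defining $\nu_s(x)$ we have $Y^{i-1}\in T_s$, so $\varphi_{T_s}(x)\ge P(Y_i|Y^{i-1})$.

Now choose $i$ uniformly from $[n]$ and put $s=X^{i-1}$. The distortion bound, the chain rule and (8) give
$$\mathbb E\,\nu_s(\mathcal X)\ge1-d-\epsilon,\qquad\mathbb E\,c_s\le h+\rho+1 .$$
The mean of an integrable random vector in the plane lies in the convex hull of its values. By Carathéodory's theorem, the mean of $(\nu_s(\mathcal X),c_s)$ is a convex combination of its values at three contexts. Let $\nu$ be the same combination of the three measures, and let $T$ be the union of the three sets $T_s$. Then $\nu\le\mu$, $\nu(\mathcal X)\ge1-d-\epsilon$, and
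$$\sum_x\nu(x)\log\frac1{Q_T(x)}\le h+\rho+n+2 .$$
If $h\ge(\rho+n+2)/\epsilon$, the measure $(1-\epsilon)\nu$ shows that $Q_T$ serves $\mu$ at $(h,d+2\epsilon)$. So $d_{\rm cov}\le d+2\epsilon$. Letting $\epsilon\to0$ proves $d_c\ge\max\{d_{\rm cov},d_{\rm rat}\}$.

#### 2) Achievability

Let $d_0=\max\{d_{\rm cov},d_{\rm rat}\}<d\le1$. Put $\epsilon=(d-d_0)/5$ and $\delta=d_0+\epsilon$. By Definitions 3 and 4 and Lemma 5 of the Appendix, there are integers $C$, $n_0$ and $h_0\ge4/\epsilon$ with two properties.

- A deterministic *base code* of length $n_0$ has $D(\mu)\le\delta$ and $r(\mu)\le C(1+H(\mu))$ on $\Lambda$.
- For each $h\ge h_0$, a list $\mathcal Q_h$ of size at most $2^{Ch}$ serves, at $(h,\delta)$, all members of $\Lambda$ with entropy at most $h$.

Let $A$ be the finite set of letters with $Q(x)\ge2^{-h_0/\epsilon}$ for some $Q\in\mathcal Q_{h_0}$. Markov's inequality, applied to the measure $\nu$ of Definition 3, gives
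$$\mu(A^c)\le\delta+\epsilon\quad\text{whenever }\mu\in\Lambda\text{ and }H(\mu)\le h_0.\tag{9}$$

*The code.* The encoder sends a two-bit flag and a shortest available description among the following.

- **(a)** Apply the base code to $\lfloor n/n_0\rfloor$ consecutive sub-blocks and drop the remainder. Call the length $L_a$.
- **(b)** If at most $(\delta+3\epsilon)n$ letters lie outside $A$, erase them. Encode the result with the normalized maximum likelihood code on $A\cup\{*\}$.
- **(c)** Send an integer $h\ge h_0$ in unary, a member $Q$ of $\mathcal Q_h$, and a pattern of at most $(\delta+3\epsilon)n$ erasures. Encode the retained letters as independent draws from $Q$.

Option (c) is a two-part code in the sense of Barron and Cover [17]. Its length is at most
$$(C+1)h+n+1+\sum_{\text{retained }i}\log\frac1{Q(x_i)}.\tag{10}$$

*Distortion.* Below, $\gamma_n$ denotes a bound that is exponentially small in $n$, uniformly over $\Lambda$. Options (b) and (c) never make more than $(\delta+3\epsilon)n$ errors. By Hoeffding's inequality, option (a) does so with probability at most $\gamma_n$. Hence $D(\mu)\le\delta+3\epsilon+\gamma_n\le d$ for large $n$.

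*Rate.* Fix $\mu\in\Lambda$. For the analysis only, we mark some letters.

- If $H(\mu)\le h_0$, mark the letters outside $A$.
- If $H(\mu)>h_0$, put $h=\lceil H(\mu)\rceil$. Choose $Q\in\mathcal Q_h$ that serves $\mu$ through a measure $\nu$. Mark each $X_i$ independently with probability $1-\nu(X_i)/\mu(X_i)$.

In both cases the marks are independent across positions. By (9) and Definition 3, each has probability at most $\delta+\epsilon$. Let $F$ be the event that more than $(\delta+2\epsilon)n$ letters are marked.

For any given sub-block, $F$ implies that more than $(\delta+2\epsilon)n-n_0$ marks fall outside it. The latter event is independent of that sub-block and has probability at most $\gamma_n$. Summing over sub-blocks gives
$$\mathbb E[L_a\mathbf 1_F]\le\gamma_n\,nC(1+H(\mu)).\tag{11}$$
On $F$ we use $L\le L_a+2$.

If $H(\mu)\le h_0$, option (b) is available outside $F$. The quantized letter has entropy at most $H(\mu)$, so (11) gives
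$$\mathbb EL\le nH(\mu)+|A|\log(n+1)+3+\gamma_nnC(1+h_0).$$

If $H(\mu)>h_0$, then outside $F$ option (c) may erase the marked letters together with the first $\lfloor\epsilon n\rfloor$ letters. By (10) and (11),
$$\mathbb EL\le(C+1)h+n+3+(n-\lfloor\epsilon n\rfloor)h+2\gamma_nnCh .$$
For large $n$, uniformly in $h$, this is at most $n+(1-\epsilon/2)nh$. Since $\epsilon h\ge4$, it is at most $n(h-1)\le nH(\mu)$.

This proves the redundancy bound and the inequality $d_c\le d_0$. If $d_c=0$, letting $d$ decrease to zero sufficiently slowly gives uniform universality. The reverse implication is immediate from the definitions. ∎

### F. Proposition 1

The family $\Lambda'$ is dominated by $1/x$, so it is uniformly universal by Theorem 2. For each $J$, every member of $\Lambda''$ gives mass at most $1/J$ to the complement of $A_J$. Erasing those letters and using a fixed-length code gives distortion at most $1/J$ with finite redundancy. So $d_c(\Lambda'')=0$, and $\Lambda''$ is uniformly universal by Theorem 4.

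Both families thus have $d_{\rm cov}=0$. Covering lists can be joined, so their union also has $d_{\rm cov}=0$.

Now fix a code of length $n$ with worst-case distortion $d<1$ on $\Lambda'$, and fix $d'\in(d,1)$. Let $P_j$ be the uniform law on the strings of $n$ distinct letters from $A_j$. Under $U_{A_j}^n$, the letters are distinct with probability tending to one. For large $j$, the distortion under $P_j$ is therefore at most $d'$. Then (1) gives
$$\mathbb E_{P_j}L\ge n\log(|A_j|-n)-nd'\log|A_j|-n\ge n(1-d')2^j-2n .$$

Choose $S\subset A_j$ uniformly among the sets of size $2^j$, and sample from the corresponding member of $\Lambda''$. For large $j$, with probability at least $j^{-n}/2$, all $n$ letters come from the component $U_S$ and are distinct. Conditionally on this event, the block has law $P_j$. Some $\mu\in\Lambda''$ therefore has
$$r(\mu)\ge\tfrac12\,j^{-n}\big((1-d')2^j-2\big).$$
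The right side tends to infinity with $j$, while every member of $\Lambda''$ has entropy at most $2$. Hence the union has $d_{\rm rat}=1$, and so $d_c=1$. ∎

## Appendix: Supporting Results

### A. A Bound on Shtarkov Sums

The next bound uses the Poisson sampling device of Acharya *et al.* [7].

**Lemma 4.** *For a positive envelope $f$, integers $N,k\ge1$ and $\lambda>0$,*
$$\sum_{x^N\in[k]^N}\ \sup_{\mu\in\Lambda_f}\mu^N(x^N)\le e\sqrt N\,e^\lambda\Big(\frac N\lambda+G_\lambda(k)\Big)^N .$$

*Proof.* Put $g=\min\{f,1/\lambda\}$ and $G=G_\lambda(k)$. Since $\mu([k])\le1$, the type class with counts $(n_x)$ contributes at most
$$N!\,e^\lambda\lambda^{-N}\prod_{x\le k}\ \sup_{0\le v\le\lambda f(x)}\frac{e^{-v}v^{n_x}}{n_x!}.$$
Each factor is at most $1$. If $n_x\ge1$, the Poisson probability is also at most $v$, so the factor is at most $\lambda g(x)$.

Let $0<z<1$. Multiply each term by $z^{\sum_xn_x-N}=1$, and then drop the constraint $\sum_xn_x=N$. The total is at most
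$$N!\,e^\lambda(\lambda z)^{-N}\prod_{x\le k}\Big(1+\frac{\lambda g(x)z}{1-z}\Big)\le N!\,e^\lambda(\lambda z)^{-N}\exp\frac{\lambda Gz}{1-z}.$$
Take $z=N/(N+\lambda G)$ and use $N!\le e\sqrt N(N/e)^N$. ∎

### B. Removing the Randomness of the Encoder

**Lemma 5.** *Given a code of length $n$ and an integer $B\ge1$, there is a deterministic code of length $nB$ that has, for every $\mu$, rate at most $r(\mu)$ and distortion at most $D(\mu)+1/B$.*

*Proof.* For $x\in\mathcal X^n$, let $J_x(u)$, $0<u\le1$, be the quantile function of the number of errors that the given code makes on $x$. Let $l_x(j)$ be the least length of a codeword that reproduces $x$ with at most $j$ errors. When the $b$-th sub-block equals $x$, send a shortest codeword with at most $J_x(b/B)$ errors.

The function $J_x$ is non-decreasing with values in $[0,n]$, and $l_x$ is non-increasing. Hence
$$\frac1B\sum_{b=1}^Bl_x(J_x(b/B))\le\int_0^1l_x(J_x(u))\,du\le\mathbb E[L\,|\,X^n=x],$$
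$$\frac1B\sum_{b=1}^BJ_x(b/B)\le\int_0^1J_x(u)\,du+\frac nB .$$
All sub-blocks have law $\mu^n$, so averaging over $x$ proves the lemma. ∎

## References

[1] J. F. Silva and P. Piantanida, "Universal weak variable-length source coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1708.08103.

[2] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] J. C. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] L. Györfi, I. Páli, and E. C. van der Meulen, "There is no universal source code for an infinite source alphabet," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[5] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] D. Bontemps, S. Boucheron, and E. Gassiat, "About adaptive coding on countable alphabets," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

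[7] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Universal compression of envelope classes: Tight characterization via Poisson sampling," arXiv:1405.7460.

[8] A. Ben-Hamou, S. Boucheron, and E. Gassiat, "Pattern coding meets censoring: (almost) adaptive coding on countable alphabets," arXiv:1608.08367.

[9] M. Hosseini and N. Santhanam, "Tail redundancy and its characterization of compression of memoryless sources," arXiv:1809.07005.

[10] T. S. Han, "Weak variable-length source coding," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[11] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] H. Koga and H. Yamamoto, "Asymptotic properties on codeword lengths of an optimal FV code for general sources," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

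[14] J. F. Silva and P. Piantanida, "On universal D-semifaithful coding for memoryless sources with infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[15] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481.

[16] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[17] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
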